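\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\innp}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tg}{\tilde{\mathbf{g}}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\Ball}{\textnormal{\textsc{Ball}}}

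\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{The Sample Cost of Parallelism in Stochastic Monotone Inclusions,\\
With and Without Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many sequential rounds of batched queries are needed to solve a stochastic monotone inclusion in $\rr^d$. Let $\sigma^2$ be the oracle variance, $\epsilon$ the target operator norm, and $\kappa=LD/\epsilon$ the iteration count of Halpern iteration. We prove that every randomized algorithm with $R\ll\min\{\kappa,d\}$ rounds needs $\tOm\big(\frac{d^2}{R^2}\cdot\frac{\sigma^2}{\epsilon^2}\big)$ samples, even for cocoercive operators. Algorithms with $\tO(\sigma^2/\epsilon^2)$ samples therefore need $\tOm(\min\{\kappa,d\})$ rounds, whereas earlier lower bounds for randomized algorithms stop at $\sqrt d$. The exponent of $d/R$ cannot be improved. We then show that recursive variance reduction beats this bound by a polynomial factor when the samples are Lipschitz in expectation. Finally, the lower bound technique shows that, for $\epsilon^{-2}\le d\le\epsilon^{-4}$, the known depth $d^{1/3}\epsilon^{-2/3}$ is optimal up to logarithms for Lipschitz stochastic convex optimization with $\tO(\epsilon^{-2})$ samples.
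\end{abstract}

\section{Introduction}\label{sec:intro}

Zero-sum games, robust learning problems and nonexpansive fixed-point equations all ask for a point at which a monotone operator $F:\rr^d\to\rr^d$ nearly vanishes. When $F$ is an expectation, the usual measure of cost is the number of samples needed to reach $\norm{F(\vu)}\le\epsilon$. \citet{cai2022} lowered this number from $\co(\epsilon^{-4})$ to $\co(\epsilon^{-3})$ by combining Halpern iteration with recursive variance reduction. \citet{chen2024} then reached $\tO(\kappa+\sigma^2/\epsilon^2)$ without variance reduction. Here $\sigma^2$ is the variance of a sample and $\kappa=LD/\epsilon$, where $L$ is the Lipschitz constant and $D$ the initial distance to a solution. In high dimension this is optimal up to logarithms, so variance reduction can save only logarithmic factors in the sample count.

The sample count hides a second cost. These methods draw samples in large batches. A batch can be evaluated in parallel, so the elapsed time is governed by the number of batches, or \emph{rounds}. That number is of order $\kappa$ for the method of \citet{cai2022}, and the later improvements in the sample count did not reduce it. It is natural to hope for fewer rounds, since a batch of thousands of samples could explore thousands of different points. In stochastic convex optimization, such exploration does save rounds at no cost in samples \citep{carmon2023}. We ask whether the same is possible for monotone inclusions, and whether variance reduction changes the answer.

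\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is that, under the bounded variance assumption, rounds cannot be saved for free. Up to logarithmic factors, a randomized algorithm with $R$ rounds and $n$ samples must satisfy
\[
R\;\gtrsim\;\min\{\kappa,d\}\qquad\text{or}\qquad n\;\gtrsim\;\frac{d^2}{R^2}\cdot\frac{\sigma^2}{\epsilon^2}.
\]
The hard operators are both cocoercive and strongly monotone, so the bound applies to all three problem classes of \citet{cai2022}. With \emph{exact} evaluations, $\tO(\min\{\kappa,d\})$ sequential queries suffice, by anchored or cutting-plane methods \citep{yoon2021,nemirovski2010}. Thus a sample-optimal algorithm, however large its batches, needs as many rounds as a noiseless algorithm that makes one query per round. For $d\ge\kappa$, plain mini-batching is optimal among such algorithms.

Second, we give an algorithm with $\tO(R_0)$ rounds, where $R_0=(d\kappa)^{1/3}$ is smaller than $\kappa$ whenever $\kappa>\sqrt d$ (Theorem~\ref{thm:upper}). Under bounded variance, its noise term is $\tO(R_0^2\sigma^2/\epsilon^2)$, which shows that the exponent of $d/R$ above is the best possible. In the oracle model of \citet{cai2022}, recursive variance reduction lowers the noise term to $\tO(\sigma^2/\epsilon^2)$. Once rounds are counted, variance reduction therefore gives a provable polynomial advantage.

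Third, we apply the lower bound technique to Lipschitz stochastic convex optimization (Theorem~\ref{thm:convex}). Algorithms with $\tO(\epsilon^{-2})$ samples need $\tOm(\min\{\epsilon^{-2},d^{1/3}\epsilon^{-2/3},d^{2/3}\})$ rounds. This matches the better of stochastic gradient descent and the algorithm of \citet{carmon2023} for all $d\ge\epsilon^{-2}$.

\subsection{Techniques}

Parallel lower bounds hide $N$ random orthonormal directions and reveal one per round \citep{nemirovski1994}. Every query has a small accidental correlation with each hidden direction, and the instance must not react to it. The usual remedy thresholds each of the $N$ coordinates. The losses from thresholding add up along the chain, and the best construction of this kind reaches $N\approx\sqrt d$ \citep{bubeck2019}.

We instead project the hidden coordinates onto the set of \emph{nonincreasing} sequences in $[0,1]$. The solution has nonincreasing coordinates, so the projection loses nothing there. At the same time it removes most of the accidental correlations, because the monotone cone has only logarithmic statistical dimension \citep{amelunxen2014}. We then subtract a threshold that is quadratic in the distance to this set, which can be done while keeping the map nonexpansive. The resulting operator still leaks information about future directions, but leaks that reach far ahead are very small.

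Noise hides the remaining leak by confining it to a rare event, as in the probabilistic zero-chains of \citet{arjevani2023}. The difficulty is that the oracle cannot tell which directions the algorithm already knows, so it must hide the leak at every possible frontier within one variance budget. We achieve this with an unbiased estimator of prefix sums that rarely changes when the prefix grows. It uses the dyadic decomposition familiar from continual counting \citep{dwork2010}.

The algorithm runs proximal point steps on a Gaussian smoothing of $F$. One batch, reweighted, describes the smoothed operator on a small ball, an idea due to \citet{bubeck2019} and \citet{carmon2023}. Anchoring keeps the steps short and makes the next iterate predictable to within that ball. As in \citet{cai2022}, short steps are what make recursive variance reduction cheap.

\subsection{Related work}

\paragraph{Stochastic monotone inclusions.}
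The near-optimal bound of \citet{chen2024} uses the recursive regularization of \citet{allenzhu2018}, and the sample lower bound is due to \citet{foster2019}. \citet{yoon2026} obtain near-optimal bounds by dual anchoring. \citet{lee2026} obtain them with two queries per iteration, and show that variance reduction can remove the logarithms from the noise term. These works count queries and do not give lower bounds on rounds.

\paragraph{Parallel lower bounds.}
Following \citet{nemirovski1994}, parallel lower bounds for convex optimization in high dimension were proved by \citet{balkanski2018}, \citet{woodworth2018} and \citet{diakonikolas2020}. The closest result to ours is the $\tOm(\min\{\epsilon^{-2},\sqrt d\})$ bound of \citet{bubeck2019}. It holds for exact oracles and polynomially many queries, while our bounds are larger but use noise and a sample budget. We know of no earlier bound polynomially larger than $\sqrt d$ for randomized algorithms on convex or monotone problems at inverse polynomial accuracy. \citet{duchi2018} study stochastic convex optimization with very few batches, and a recent preprint \citeyearpar{delayed2026} treats monotone variational inequalities with delayed exact answers in high dimension.

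\paragraph{Parallel algorithms.}
Randomized smoothing gives depth $d^{1/4}/\epsilon$ for Lipschitz convex optimization \citep{duchi2012}. \citet{bubeck2019} improved this to $\tO(d^{1/3}\epsilon^{-2/3})$ and asked about both the optimal depth and the optimal work. \citet{carmon2023} attained the same depth with near-optimal work through ball acceleration \citep{carmon2020}; see also \citet{jambulapati2024} and \citet{nie2026}. Our algorithm is a monotone counterpart of ball acceleration. A related combination of anchoring and proximal steps underlies the higher-order methods of \citet{jiang2026}.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean. The notation $\tO$, $\tOm$ hides powers of logarithms of the parameters, including the number of queries.

\paragraph{Operators and the problem.}
Write $\Delta F=F(\vu)-F(\vv)$. The operator $F$ is monotone, $\mu$-strongly monotone, or $\frac1L$-cocoercive if, for all $\vu,\vv$, the product $\innp{\Delta F,\vu-\vv}$ is at least $0$, $\mu\norm{\vu-\vv}^2$, or $\frac1L\norm{\Delta F}^2$, respectively. The last property implies that $F$ is monotone and $L$-Lipschitz. We assume that $F$ has a zero $\vu^*$ with $\norm{\vu^*}\le D$, and we seek $\vu$ with $\norm{F(\vu)}\le\epsilon$. Recall that $\kappa=LD/\epsilon$.

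\paragraph{Stochastic access and rounds.}
We use the three assumptions of \citet{cai2022}. Each result states which of them it needs.

\begin{assumption}[Bounded variance]\label{as:var}
A query at $\vu$ returns $\hF(\vu,z)$ for a random seed $z$, where $\ee_z\hF(\vu,z)=F(\vu)$ and $\ee_z\norm{\hF(\vu,z)-F(\vu)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Shared seeds]\label{as:multi}
Points that are submitted together may be evaluated with the same seed.
\end{assumption}
\begin{assumption}[Lipschitz in expectation]\label{as:lip}
$\ee_z\norm{\hF(\vu,z)-\hF(\vv,z)}^2\le L^2\norm{\vu-\vv}^2$ for all $\vu,\vv$.
\end{assumption}

An \emph{$(R,n)$-algorithm} is a randomized algorithm that works in $R\ge1$ rounds and makes at most $n\ge1$ queries in total, whatever answers it receives. In each round it submits a list of points of $\rr^d$, fresh seeds are drawn, and all answers are returned. The points and their number may depend on earlier rounds. Each point counts as one query, and computation is free.

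\paragraph{Hidden directions.}
The rest of this section prepares the two lower bounds, and its proofs are in Appendix~\ref{app:prelim}. Put
\[
\ell=\log_2(8dn),\qquad N=8R,\qquad \delta^2=12\ell/d .
\]
We assume $R\le cd/\ell^2$ for a small absolute constant $c>0$, so that
\begin{equation}\label{eq:small}
N\le d/2,\qquad \delta\le 1/100,\qquad \ell\delta^2\le1/2,\qquad N\delta^2\le1/4 .
\end{equation}
Let $V=(\vv_1,\dots,\vv_N)$ be a uniformly random orthonormal frame in $\rr^d$. Set $\vv_{N+1}=\zeros$, $\vc_0=\zeros$ and $\vc_i=\vv_1+\dots+\vv_i$. Let $r_k(\vx)$ be the distance from $\vx$ to the span of $\vv_1,\dots,\vv_k$. We call $\vx$ \emph{$k$-blind} if
\[
|\innp{\vc_j-\vc_i,\vx}|\le\delta\, r_k(\vx)\sqrt{j-i}\qquad\text{for all }k\le i<j\le N .
\]
The first lemma reduces a lower bound to controlling how far ahead a single answer can look.

\begin{lemma}\label{lem:hide}
Let $\hF_0,\dots,\hF_N$ be oracles with a common seed distribution that does not depend on $V$, where $\hF_K$ depends on $V$ only through $\vv_1,\dots,\vv_{K+1}$. Suppose there are integers $J_k(\vx,z)\ge0$, determined by $\vx,z,\vv_1,\dots,\vv_{k+1}$, such that for all $V,k,\vx$:
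\begin{enumerate}
\item[(i)] $\ee_zJ_k(\vx,z)\le N/(80n)$;
\item[(ii)] if $\vx$ is $k$-blind and $k+J_k(\vx,z)\le K\le N$, then $\hF_K(\vx,z)=\hF_N(\vx,z)$.
\end{enumerate}
Then, with probability at least $0.9$, the output of an $(R,n)$-algorithm run on $\hF_N$ is $k$-blind for some $k\le N/2$. This holds also when seeds are shared within a round.
\end{lemma}

\paragraph{Isotonic projection.}
For $0\le K\le N$, let
\[
\mathcal S_K=\operatorname{conv}\{\vc_0,\dots,\vc_K\}=\Big\{\sum_{j\le K}y_j\vv_j:\ 1\ge y_1\ge\dots\ge y_K\ge0\Big\}.
\]
Given $\vx$, let $\vp_K$ be its projection onto $\mathcal S_K$ and let $\rho_K=\norm{\vx-\vp_K}$. For $t>0$, let $i_K(t)$ be the smallest maximizer of $\innp{\vc_i,\vx}-ti$ over $0\le i\le K$. We suppress the dependence of these objects on $\vx$. The next formula is a form of the classical level-set description of isotonic regression \citep{robertson1988}.

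\begin{lemma}\label{lem:level}
We have $\vp_K=\int_0^1\vc_{i_K(t)}\,dt$. If $\vp_K=\sum_jy_j\vv_j$, then for $b\in[0,1]$,
\begin{equation}\label{eq:Q}
Q_K(b):=\rho_K^2+\sum_j\min\{y_j,b\}^2=\norm{\vx}^2-\int_b^\infty2\min\{t,1\}\,i_K(t)\,dt .
\end{equation}
\end{lemma}

At a blind point, the unknown directions have little influence on these quantities.

\begin{lemma}\label{lem:blind}
Fix $k$ and $\vx$, and let $r=r_k(\vx)$ and $a=\delta r$. There is an integer-valued function $w$, determined by $\vx,\vv_1,\dots,\vv_k$, with $0\le w(t)\le N-i_k(t)$, with $w(t)=0$ for $t\ge a$, and with
\[
\int_0^\infty2t\,w(t)\,dt\le\ell a^2,\qquad \int_b^\infty w(t)\,dt\le\frac{2a^2}{b}\quad(b>0),
\]
such that the following holds if $\vx$ is $k$-blind. For all $K\ge k$, $t>0$ and $b\in[0,1]$:
\begin{enumerate}
\item[(i)] $i_k(t)\le i_K(t)\le i_k(t)+w(t)$ and $i_K(t)\le k+a^2/t^2$;
\item[(ii)] $0\le Q_k(b)-Q_K(b)\le\ell a^2$;
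\item[(iii)] $\rho_k\ge r$ and $(1-\ell\delta^2)\rho_k^2\le\rho_K^2\le\rho_k^2$.
\end{enumerate}
\end{lemma}

\paragraph{A stable estimator of prefixes.}
Let $\mathbf 1_{[i]}\in\rr^N$ be the indicator vector of $\{1,\dots,i\}$, so that $V\mathbf 1_{[i]}=\vc_i$.

\begin{lemma}\label{lem:psi}
There is a random map $\psi:\{0,\dots,N\}\to\rr^N$ such that $\psi(i)$ is supported on $\{1,\dots,i\}$,
\[
\ee\,\psi(i)=\mathbf 1_{[i]},\qquad \ee\norm{\psi(i)}^2\le2N\ell,\qquad
\pp\big[\psi\text{ is not constant on }\{i,\dots,i+m\}\big]\le\frac{\ell m}{N}.
\]
\end{lemma}

Sampling one coordinate uniformly would be just as stable, but its second moment is $Ni$ rather than $\tO(N)$. We will sample the level $t$ from the density $q(t)=(t+\frac1d)/(\frac12+\frac1d)$ on $[0,1]$, which satisfies
\begin{equation}\label{eq:q}
q(t)\le\min\{2,\ 2t+2/d\},\qquad \int_0^1\frac{dt}{q(t)}\le\ln(1+d)\le\ell .
\end{equation}

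\section{Lower Bound for Cocoercive Operators}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $L,D,\sigma,\epsilon>0$ and $\ell=\log_2(8dn)$, and suppose that
\[
R\le c\,\min\Big\{\frac{LD}{\epsilon},\ \frac{d}{\ell^2}\Big\}
\qquad\text{and}\qquad
n\le\frac{c}{\ell^6}\cdot\frac{d^2}{R^2}\cdot\frac{\sigma^2}{\epsilon^2}.
\]
For every $(R,n)$-algorithm there are a $\frac1L$-cocoercive, $\frac{5\epsilon}{D}$-strongly monotone operator $F$ on $\rr^d$ with a zero $\vu^*$ of norm at most $D$, and an oracle satisfying Assumptions~\ref{as:var} and~\ref{as:multi}, such that with probability at least $0.9$ the output $\vu$ has $\norm{F(\vu)}>\epsilon$ and $\norm{\vu-\vu^*}>D/5$.
\end{theorem}

We first construct the operator and then its oracle, both at a scale where the solution has norm at most $\sqrt N$.

\subsection{The Hard Operator}

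Given $\vx$, the map $b\mapsto\min\{1,Q_K(b)/(25N)\}$ is $\frac2{25}$-Lipschitz on $[0,1]$. Let $\beta_K$ be its unique fixed point. Write $\beta=\beta_N$, $\rho=\rho_N$ and $\vp_N=V\vy$, and put $\gamma=1-1/N$. Define
\begin{equation}\label{eq:T}
\lambda_j(\vx)=(1-\beta)(y_j-\beta)_+,\qquad
T(\vx)=\vv_1+\gamma\sum_{j=1}^N\lambda_j(\vx)\,\vv_{j+1},\qquad \bar F=\mathrm{Id}-T .
\end{equation}
On $\mathcal S_N$ we have $\rho=\beta=0$ and $\lambda=\vy$. There, $T$ is a shift operator of the kind used in sequential lower bounds \citep{park2022}.

\begin{lemma}\label{lem:op}
The map $T$ is $\gamma$-Lipschitz, with fixed point $\vx^*=\sum_{j\le N}\gamma^{j-1}\vv_j$. If $\vx$ is $k$-blind for some $k\le N/2$, then $\norm{\vx-\vx^*}>\sqrt N/5$.
\end{lemma}

\begin{proof}
We show that $\lambda$ is nonexpansive. Let $\vx,\vx'$ have data $(\vy,\rho,\beta)$ and $(\vy',\rho',\beta')$, where $\beta\ge\beta'$. Cap $\rho$ and $\rho'$ at $5\sqrt N$. This changes neither $\beta$ nor $\beta'$, and it ensures $\rho,\rho'\le5\sqrt{N\beta}$. Put $X=\norm{\vy-\vy'}$ and $Y=|\rho-\rho'|$. Projections are firmly nonexpansive, so $X^2+Y^2\le\norm{\vx-\vx'}^2$.

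If $\beta>\beta'$, then $\beta'<1$, and the two fixed-point equations give
\begin{align*}
25N(\beta-\beta')&\le\rho^2-\rho'^2+\sum_j\big(\min\{y_j,\beta\}^2-\min\{y_j',\beta'\}^2\big)\\
&\le10\sqrt{N\beta}\,Y+2\beta\sqrt N\,X+2N(\beta-\beta').
\end{align*}
Hence $23\sqrt N(\beta-\beta')\le10\sqrt\beta\,Y+2\beta X$, which also holds if $\beta=\beta'$. The function $b\mapsto(1-b)(y_j'-b)_+$ is $2$-Lipschitz on $[0,1]$. Changing first $\vy$ and then $\beta$, we obtain
\[
\norm{\lambda(\vx)-\lambda(\vx')}\le(1-\beta)X+2\sqrt N(\beta-\beta')\le\Big(1-\frac{19}{23}\beta\Big)X+\frac{20}{23}\sqrt\beta\,Y .
\]
The squares of the two coefficients sum to at most $1-\frac{19}{23}\beta+\frac{400}{529}\beta\le1$. By the Cauchy--Schwarz inequality, $\lambda$ is nonexpansive, so $T$ is $\gamma$-Lipschitz. Since $\vx^*\in\mathcal S_N$, we have $T(\vx^*)=\vx^*$.

The last claim is clear if $\norm{\vx}\ge2\sqrt N$, because $\norm{\vx^*}\le\sqrt N$. Otherwise, consider the unit vector $\mathbf e=(\vc_N-\vc_{N/2})/\sqrt{N/2}$. As $\gamma^{N-1}\ge1/e$, we have $\innp{\mathbf e,\vx^*}\ge\sqrt N/4$, while blindness gives $\innp{\mathbf e,\vx}\le2\delta\sqrt N\le\sqrt N/50$.
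\end{proof}

\subsection{Hiding the Leak in the Noise}

A \emph{mark} is a triple $\omega=(t,U,\psi)$ of independent variables, where $t$ has density $q$, $U$ is uniform on $[0,1]$, and $\psi$ is the map of Lemma~\ref{lem:psi}. Define
\[
\varphi_K(\vx,\omega)=\mathbf 1\big\{\min\{t,U\}>\beta_K\big\}\,\frac{\psi(i_K(t))}{q(t)}\in\rr^N .
\]
By Lemmas~\ref{lem:level} and~\ref{lem:psi} and Eq.~\eqref{eq:q},
\[
\ee_\omega\,\varphi_N(\vx,\omega)=(1-\beta)\int_\beta^1\mathbf 1_{[i_N(t)]}\,dt=\lambda(\vx),
\qquad \ee_\omega\norm{\varphi_N(\vx,\omega)}^2\le2N\ell^2 .
\]
Fix $\bar\sigma>0$. A seed $z$ is a list of independent marks, whose number is Poisson with mean $\nu=2N\ell^2/\bar\sigma^2$. Set
\begin{equation}\label{eq:oracle}
\hF_K(\vx,z)=\vx-\vv_1-\frac\gamma\nu\sum_{\omega\in z}\sum_{j=1}^N[\varphi_K(\vx,\omega)]_j\,\vv_{j+1}.
\end{equation}
By the formulas for a compound Poisson sum, $\hF_N$ is unbiased for $\bar F$ and has variance at most $2N\ell^2/\nu=\bar\sigma^2$. The vector $\varphi_K$ depends on $V$ only through $\vv_1,\dots,\vv_K$ and is supported on the first $K$ coordinates. Thus $\hF_K$ depends on $V$ only through $\vv_1,\dots,\vv_{K+1}$.

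\begin{lemma}\label{lem:leak}
The oracles \eqref{eq:oracle} satisfy condition (ii) of Lemma~\ref{lem:hide} with integers $J_k(\vx,z)$ for which
\[
\ee_zJ_k(\vx,z)=\co\Big(\frac{\ell^6N^2}{d^2\bar\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
Fix $k$ and $\vx$, and take $r,a,w$ from Lemma~\ref{lem:blind}. The definitions below use only $\vx,z,\vv_1,\dots,\vv_k$. Statements about indices $K\ge k$ assume that $\vx$ is $k$-blind.

By Lemma~\ref{lem:blind}(iii), $Q_K\ge\rho_K^2\ge r^2/2$, so $\beta_K\ge\min\{1,b_0\}$ with $b_0=r^2/(50N)$. If $b_0\ge1$, then $\varphi_K=\zeros$ for all $K\ge k$. If $r=0$, then $w=0$ and $\varphi_K$ does not depend on $K\ge k$. In both cases take $J_k=0$. From now on let $0<b_0<1$, and put $m_0=\min\{N,\lfloor a^2/b_0^2\rfloor\}$.

\emph{No mark looks more than $m_0$ steps ahead.} Let $K\ge k+m_0$. For $t\ge b_0$, Lemma~\ref{lem:blind}(i) gives $i_N(t)\le K$, hence $i_K(t)=i_N(t)$. By Eq.~\eqref{eq:Q}, $Q_K=Q_N$ on $[b_0,1]$. Both fixed points lie in this interval, so $\beta_K=\beta_N$ by uniqueness. Therefore $\varphi_K=\varphi_N$ for every mark.

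\emph{Most marks do not look ahead at all.} Put $\eta=\ell a^2/(23N)$. Lemma~\ref{lem:blind}(ii) and the contraction factor $\frac2{25}$ give $|\beta_K-\beta_k|\le\eta$ for all $K\ge k$. Call a mark \emph{critical} if
\begin{itemize}
\item $t$ or $U$ is within $\eta$ of $\beta_k$, or
\item $t>b_0$ and $\psi$ is not constant on $\{i_k(t),\dots,i_k(t)+w(t)\}$.
\end{itemize}
For a mark that is not critical, the indicator in $\varphi_K$ is the same for all $K\ge k$. If it equals one, then $t>b_0$, and $\psi(i_K(t))$ is also the same for all $K\ge k$. So $\varphi_K=\varphi_N$ for all $K\ge k$.

Let $J_k(\vx,z)=m_0$ if $z$ contains a critical mark, and $J_k(\vx,z)=0$ otherwise. The two paragraphs above prove condition (ii). By Lemmas~\ref{lem:blind} and~\ref{lem:psi} and Eq.~\eqref{eq:q},
\[
\pp[\omega\text{ is critical}]\le6\eta+\frac\ell N\int_{b_0}^1\Big(2t+\frac2d\Big)w(t)\,dt
\le\frac{2\ell^2a^2}{N}+\frac{4\ell a^2}{Ndb_0}.
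\]
Multiply by $m_0$, using $m_0\le a^2/b_0^2$ for the first term and $m_0\le N$ for the second. The ratio $a^2/b_0=50N\delta^2$ does not depend on the query, and so
\[
\ee_zJ_k(\vx,z)\le\nu\Big(\frac{2\ell^2}{N}(50N\delta^2)^2+\frac{4\ell}{d}\,50N\delta^2\Big)
=\co\Big(\frac{\nu\ell^4N}{d^2}\Big).
\]
Substituting the value of $\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:op}, $\bar F$ is $\frac12$-cocoercive and $\frac1N$-strongly monotone. Define
\[
F(\vu)=5\epsilon\sqrt N\;\bar F\big(\sqrt N\,\vu/D\big),\qquad \bar\sigma=\frac{\sigma}{5\epsilon\sqrt N},
\]
and rescale $\hF_N$ in the same way, which gives an oracle with variance at most $\sigma^2$. The zero $\vu^*=D\vx^*/\sqrt N$ has norm at most $D$. The operator $F$ is $\frac{5\epsilon}{D}$-strongly monotone and $\frac{D}{10N\epsilon}$-cocoercive, hence $\frac1L$-cocoercive if $c\le1/80$. By Lemma~\ref{lem:leak} and the bound on $n$,
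\[
n\,\ee_zJ_k=\co\Big(\frac{n\ell^6N^3\epsilon^2}{d^2\sigma^2}\Big)=\co(cN).
\]
So Lemma~\ref{lem:hide} applies when $c$ is small. Together with Lemma~\ref{lem:op}, it shows that $\norm{\vu-\vu^*}>D/5$ with probability at least $0.9$. Strong monotonicity then gives $\norm{F(\vu)}>\epsilon$. The probability is an average over $V$, so the same bound holds for some fixed $V$.
\end{proof}

\begin{remark}
By Markov's inequality, the theorem extends, with other constants, to algorithms whose rounds, queries and error are bounded only in expectation. Taking $\epsilon=\mu D/5$ covers $\mu$-strongly monotone, and hence sharp, operators. Reducing the distance to the solution by a factor of five in $R\le c\min\{L/\mu,d/\ell^2\}$ rounds takes $\tOm\big(\frac{d^2}{R^2}\frac{\sigma^2}{\mu^2D^2}\big)$ queries.
\end{remark}

\section{Fewer Rounds in the Monotone and Lipschitz Setup}\label{sec:upper}

The oracle \eqref{eq:oracle} violates Assumption~\ref{as:lip}. We now show that this is unavoidable, and that extra samples do buy fewer rounds.

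\begin{theorem}\label{thm:upper}
Let $F$ be monotone and $L$-Lipschitz, with a zero of norm at most $D$. Let $\kappa\ge\sqrt d$ and $R_0=(d\kappa)^{1/3}$. With probability at least $0.9$, one can find $\vu$ with $\norm{F(\vu)}\le\epsilon$ in $\tO(R_0)$ rounds, using
\begin{enumerate}
\item[(a)] $\tO(R_0^2\,\sigma^2/\epsilon^2+R_0\kappa^2)$ queries under Assumption~\ref{as:var};
\item[(b)] $\tO(\sigma^2/\epsilon^2+R_0\kappa^2)$ queries under Assumptions~\ref{as:var}--\ref{as:lip}.
\end{enumerate}
\end{theorem}

In the setting of part (b), the method of \citet{cai2022} uses $\co(\kappa)$ rounds and $\co(\kappa\sigma^2/\epsilon^2+\kappa^3)$ queries. Note that $R_0\le\kappa$.

Recursive regularization reduces the theorem to halving the distance to the zero of a $1$-strongly monotone, $\Lambda$-Lipschitz operator $H$, where $\Lambda=\tO(\kappa)$. Put
\[
P=\lceil(256\,d\Lambda)^{1/3}\rceil,\qquad r=P^{-3/2},\qquad \zeta=r/100 .
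\]
With $\xi$ a standard Gaussian vector and $\theta\ge1$, define
\[
G(\vx)=\ee\,H(\vx+r\xi),\qquad G_\theta(\vx)=G(\vx)+(\theta-1)\vx,\qquad
\res_\theta=\Big(\mathrm{Id}+\frac{G_\theta}{P\theta}\Big)^{-1}.
\]
Let $\mathcal B$ be the ball of radius $r$ around $\vm$. Let $\bar\vx$ solve the variational inequality on $\mathcal B$ for the operator $\vx\mapsto\vx-\vy+G_\theta(\vx)/(P\theta)$. The subroutine $\Ball(\theta,\vy,\vm)$ returns a point of $\mathcal B$ within $\zeta$ of $\bar\vx$. Appendix~\ref{app:upper} implements it in a single round and shows that Algorithm~\ref{alg} calls it $\tO(P)$ times.

\begin{algorithm}[ht]
\caption{Distance halving by anchored proximal steps}\label{alg}
\textbf{Initialize:} $\vy=\tx=\zeros$, and $\theta$ the least power of two with $\theta\ge2\Lambda/\zeta$\;
\While{true}{
\While{$\tg:=\vy-\tx$ has norm at least $1/(10P)$}{
For a trial step $\alpha$, set $\vm_\alpha=\tx-\alpha\tg$ and $\tx_\alpha=\Ball(\theta,\vy-\alpha\tg,\vm_\alpha)$\;
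Accept $\alpha=1$ if $\norm{\tx_1-\vm_1}\le\frac{3r}4$. Otherwise bisect $[0,1]$ until $\norm{\tx_\alpha-\vm_\alpha}\in[\frac r4,\frac{3r}4]$\;
$\vy\leftarrow\vy-\alpha\tg$, \ $\tx\leftarrow\tx_\alpha$\;
}
\lIf{$\theta=1$}{\Return $\tx$}
$\theta\leftarrow\theta/2$, \ $\vy\leftarrow2\vy-(1+\frac1P)\tx$, \ $\tx\leftarrow\Ball(\theta,\vy,\tx)$\;
}
\end{algorithm}

\section{Lower Bound for Stochastic Convex Optimization}\label{sec:convex}

In this section $f:\rr^d\to\rr$ is convex and has a minimizer in the unit ball. The oracle satisfies $\ee_z\hF(\vu,z)\in\partial f(\vu)$ and $\ee_z\norm{\hF(\vu,z)}^2\le1$. This is the model of \citet{carmon2023}.

\begin{theorem}\label{thm:convex}
There is an absolute constant $c>0$ with the following property. Let $\ell=\log_2(8dn)$ and suppose that
\[
R\le\frac{cd}{\ell^2},\qquad R+\frac{R^3}{d}\le\frac{c}{\ell^3\epsilon^2},\qquad
n\le\frac{c}{\ell^6}\cdot\frac{d}{R+R^3/d}\cdot\frac1{\epsilon^2}.
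\]
For every $(R,n)$-algorithm there is an instance on which, with probability at least $0.9$, the output $\vu$ has $f(\vu)-\min f>\epsilon$.
\end{theorem}

As in \citet{bube2019alias}, the hard function is a maximum of Nemirovski's function and a ``wall''. Our wall is a multiple of the distance to $\mathcal S_N$, and its leak is hidden by Lemma~\ref{lem:psi}. The proof is in Appendix~\ref{app:convex}.

\section{Tightness of the Bounds}\label{sec:tight}

\paragraph{Rounds at the optimal sample size.}
Assume $\sigma^2/\epsilon^2\ge\kappa\ge2$, so that the noise term dominates the sample complexity.

\begin{corollary}\label{cor:rounds}
Consider algorithms that succeed with probability at least $1/2$.
\begin{enumerate}
\item[(a)] For cocoercive or monotone Lipschitz operators under Assumption~\ref{as:var}, algorithms with $\tO(\sigma^2/\epsilon^2)$ queries need $\tOm(\min\{\kappa,d\})$ rounds. This is attained when $d\ge\kappa$.
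\item[(b)] In the setting of Section~\ref{sec:convex}, algorithms with $\tO(\epsilon^{-2})$ queries need $\tOm(\min\{\epsilon^{-2},d^{1/3}\epsilon^{-2/3},d^{2/3}\})$ rounds. This is attained up to logarithms when $d\ge\epsilon^{-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A successful algorithm must violate one of the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:convex}, respectively. This gives the lower bounds.

By \citet[Corollary~6.2]{lee2026}, $m\ge19$ iterations with two queries each achieve $\ee\norm{F(\vu)}^2=\co(L^2D^2/m^2+\sigma^2\log^3(m)/m)$ under Assumption~\ref{as:var}. Take $m=\co(\kappa)$ and replace each query by the average of $\co(1+\sigma^2\log^3(m)/(m\epsilon^2))$ samples. This proves (a).

For (b), use stochastic gradient descent if $d\ge\epsilon^{-4}$. Otherwise use the algorithm of \citet{carmon2023}, which reaches expected error $\epsilon$ in $\tO(d^{1/3}\epsilon^{-2/3})$ rounds with $\tO(d^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ queries.
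\end{proof}

\paragraph{The exponent of $d/R$.}
Fix a small $\eta>0$ and take $\kappa=d^{1/2+3\eta}$ and $\sigma=LD$. Theorem~\ref{thm:upper}(a) uses $R=\tO(d^{1/2+\eta})$ rounds and $\tO(d^{1+2\eta})\,\sigma^2/\epsilon^2$ queries. For this $R$, Theorem~\ref{thm:main} requires $\tOm(d^{1-2\eta})\,\sigma^2/\epsilon^2$ queries. As $\eta$ is arbitrary, no larger power of $d/R$ is valid in Theorem~\ref{thm:main}.

\paragraph{The advantage of variance reduction.}
Take $\kappa=d$ and $\sigma^2/\epsilon^2=d^3$. Under Assumptions~\ref{as:var}--\ref{as:lip}, it suffices to use $\tO(d^{2/3})$ rounds and $\tO(\sigma^2/\epsilon^2)$ queries. Without Assumption~\ref{as:lip}, that many queries force $\tOm(d)$ rounds, and that many rounds force $\tOm(d^{2/3})$ times more queries. The separation does not need such large noise. For $\sigma=LD$ and $d=\kappa^{3/2}$, with $\tO(\kappa^{5/6})$ rounds, the upper bound with Assumption~\ref{as:lip} is $\tO(\kappa^{17/6})$ queries and the lower bound without it is $\tOm(\kappa^{10/3})$.

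\section{Conclusion}

Under bounded variance, sample-optimal methods for monotone inclusions need as many rounds as sequential noiseless methods, up to logarithms. Variance reduction removes this obstruction. Three limitations remain. We have not determined the whole trade-off curve between rounds and samples, and we do not claim that Theorem~\ref{thm:upper} is optimal in either resource. Corollary~\ref{cor:rounds} has no matching upper bound for $d\ll\kappa$ in part (a), or for $d\ll\epsilon^{-2}$ in part (b). Finally, our hard oracles have heavy tails, so the lower bounds do not cover bounded or sub-Gaussian noise.

\begin{thebibliography}{99}

\bibitem[Allen-Zhu(2018)]{allenzhu2018}
Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{Proc.~NeurIPS}, 2018.

\bibitem[Amelunxen et~al.(2014)]{amelunxen2014}
D.~Amelunxen, M.~Lotz, M.~McCoy, and J.~Tropp. Living on the edge: Phase transitions in convex programs with random data. \emph{Information and Inference}, 3(3):224--294, 2014.

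\bibitem[Arjevani et~al.(2023)]{arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem[Balkanski and Singer(2018)]{balkanski2018}
E.~Balkanski and Y.~Singer. Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880, 2018.

\bibitem[Ball(1997)]{ball1997}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, pages 1--58. Cambridge University Press, 1997.

\bibitem[Bubeck et~al.(2019)]{bubeck2019}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{Proc.~NeurIPS}, 2019.

\bibitem[Bubeck et~al.(2021)]{bube2019alias}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Revised full version of the preceding paper, Section~2.3. arXiv:1906.10655, 2021.

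\bibitem[Cai et~al.(2022)]{cai2022}
X.~Cai, C.~Song, C.~Guzm\'an, and J.~Diakonikolas. Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. In \emph{Proc.~NeurIPS}, 2022.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{Proc.~NeurIPS}, 2020.

\bibitem[Carmon et~al.(2023)]{carmon2023}
Y.~Carmon, A.~Jambulapati, Y.~Jin, Y.~T. Lee, D.~Liu, A.~Sidford, and K.~Tian. ReSQueing parallel and private stochastic convex optimization. In \emph{Proc.~FOCS}, 2023.

\bibitem[Chen and Luo(2024)]{chen2024}
L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{Journal of Machine Learning Research}, 25(387):1--44, 2024.

\bibitem[Diakonikolas and Guzm\'an(2020)]{diakonikolas2020}
J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{Journal of Machine Learning Research}, 21, 2020.

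\bibitem[Duchi et~al.(2012)]{duchi2012}
J.~Duchi, P.~Bartlett, and M.~Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 22(2):674--701, 2012.

\bibitem[Duchi et~al.(2018)]{duchi2018}
J.~Duchi, F.~Ruan, and C.~Yun. Minimax bounds on stochastic batched convex optimization. In \emph{Proc.~COLT}, 2018.

\bibitem[Dwork et~al.(2010)]{dwork2010}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. In \emph{Proc.~STOC}, 2010.

\bibitem[Foster et~al.(2019)]{foster2019}
D.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{Proc.~COLT}, 2019.

\bibitem[Jambulapati et~al.(2024)]{jambulapati2024}
A.~Jambulapati, A.~Sidford, and K.~Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373, 2024.

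\bibitem[Jiang and Yoon(2026)]{jiang2026}
R.~Jiang and T.~Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

\bibitem[Lee and Kim(2026)]{lee2026}
S.~Lee and D.~Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631, 2026.

\bibitem[Nemirovski(1994)]{nemirovski1994}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10(4):451--463, 1994.

\bibitem[Nemirovski et~al.(2010)]{nemirovski2010}
A.~Nemirovski, S.~Onn, and U.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35(1):52--78, 2010.

\bibitem[Nguyen et~al.(2017)]{nguyen2017}
L.~Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{Proc.~ICML}, 2017.

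\bibitem[Nie et~al.(2026)]{nie2026}
Z.~Nie, A.~Shyam, and B.~Bullins. Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844, 2026.

\bibitem[Park and Ryu(2022)]{park2022}
J.~Park and E.~Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{Proc.~ICML}, 2022.

\bibitem[Preprint(2026)]{delayed2026}
Preprint. Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460, 2026.

\bibitem[Robertson et~al.(1988)]{robertson1988}
T.~Robertson, F.~Wright, and R.~Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.

\bibitem[Woodworth et~al.(2018)]{woodworth2018}
B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In \emph{Proc.~NeurIPS}, 2018.

\bibitem[Yoon and Loizou(2026)]{yoon2026}
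T.~Yoon and N.~Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033, 2026.

\bibitem[Yoon and Ryu(2021)]{yoon2021}
T.~Yoon and E.~Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In \emph{Proc.~ICML}, 2021.

\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We define a simulated run with the same seeds and internal randomness as the real one. Let $k_0=0$. In round $i$, sum over the queries of that round to define
\[
K_i=\min\Big\{N,\ k_{i-1}+\sum_{(\vx,z)}J_{k_{i-1}}(\vx,z)\Big\},\qquad k_i=\min\{N,K_i+1\},
\]
and answer all of these queries with $\hF_{K_i}$.

Fix the seeds and the internal randomness. We claim that the event $\{k_i=k\}$, and on this event the transcript of the first $i$ rounds, are determined by $\vv_1,\dots,\vv_k$. This follows by induction, because $K_i$ uses the frame only up to index $k_{i-1}+1$, and the answers use it only up to index $K_i+1$.

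Given $\{k_i=k\}$ and $\vv_1,\dots,\vv_k$, the remaining vectors therefore form a uniformly random frame in the orthogonal complement, which has dimension at least $d/2$. The queries of round $i+1$, or the output if $i=R$, are fixed. Each vector $(\vc_{j'}-\vc_j)/\sqrt{j'-j}$ with $k\le j<j'$ is uniform on the unit sphere of the complement. A spherical cap $\{\innp{\cdot,\mathbf e}\ge\delta\}$ in dimension $m$ has measure at most $e^{-m\delta^2/2}$ \citep[Lemma~2.2]{ball1997}. So each of these points fails to be $k$-blind with probability at most $2N^2e^{-3\ell}$. There are at most $n+1$ points in all, and the total failure probability is below $0.01$. If no failure occurs, condition (ii) shows, round by round, that the simulated and real runs coincide.

Now condition on $V$ instead. The seed of each query is independent of the query point and of earlier rounds. By condition (i) and linearity of expectation, the sum of all the $J$'s in the simulation has mean at most $N/80$, whether or not seeds are shared. With probability at least $0.95$ the sum is at most $N/4$, and then $k_R\le R+N/4\le N/2$.
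\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $S_i=\innp{\vc_i,\vx}$ and $\Phi_K(t)=\max_{0\le i\le K}(S_i-ti)$. A point $\vp=\sum_jy_j\vv_j$ of $\mathcal S_K$ equals $\int_0^1\vc_{i(t)}dt$ for the nonincreasing function $i(t)=\#\{j:y_j>t\}$. Every nonincreasing function with values in $\{0,\dots,K\}$ arises in this way, up to finitely many points. Moreover,
\begin{equation}\label{eq:layer}
\sum_j\min\{y_j,b\}^2=\int_0^b2t\,i(t)\,dt .
\end{equation}
Taking $b=1$ gives $\norm{\vx-\vp}^2=\norm{\vx}^2-2\int_0^1(S_{i(t)}-t\,i(t))\,dt$. This is minimized by $i=i_K$, which is nonincreasing. So $\vp_K$ has the stated form, and $\rho_K^2=\norm{\vx}^2-2\int_0^1\Phi_K$.

The function $\Phi_K$ is piecewise linear with slope $-i_K$, and it vanishes for large $t$. Hence $\Phi_K(t)=\int_t^\infty i_K$ and $\int_0^1\Phi_K=\int_0^\infty\min\{t,1\}\,i_K(t)\,dt$. Combining this with Eq.~\eqref{eq:layer} proves Eq.~\eqref{eq:Q}.
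\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Keep the notation of the previous proof, and let $E(t)=\Phi_k(t)-(S_k-tk)$. This function is continuous, nonnegative and nondecreasing, with slope $k-i_k(t)$. The set $\{t\in(0,a):tE(t)<a^2/4\}$ is therefore an interval $(0,t^*)$, with $t^*E(t^*)\le a^2/4$. It is empty if $a=0$. Define
\[
w(t)=\min\{N,\lfloor k+a^2/t^2\rfloor\}-i_k(t)\quad\text{for }t<t^*,\qquad w(t)=0\quad\text{otherwise.}
\]
Almost everywhere on $(0,t^*)$ we have $w\le E'+\min\{N,a^2/t^2\}$. Thus
\[
\int_0^\infty2t\,w(t)\,dt\le2t^*E(t^*)+\int_0^a2t\min\Big\{N,\frac{a^2}{t^2}\Big\}dt\le\frac{a^2}2+a^2(1+\ln N)\le\ell a^2 .
\]
For $b<t^*$, we also have $\int_b^\infty w\le E(t^*)+a^2/b\le2a^2/b$.

Suppose $\vx$ is $k$-blind. If $i_K(t)\le k$, then $i_K(t)=i_k(t)$. Otherwise $i_K(t)=k+m$ with $m\ge1$, and this index is strictly better than every index up to $k$. Hence
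\[
0\le E(t)<S_{k+m}-S_k-tm\le a\sqrt m-tm\le\frac{a^2}{4t}.
\]
It follows that $m<a^2/t^2$, that $t<a$, and that $t<t^*$. This proves (i). Part (ii) follows from (i) and Eq.~\eqref{eq:Q}. The set $\mathcal S_k$ lies in the span of $\vv_1,\dots,\vv_k$, so $\rho_k\ge r$. Part (iii) now follows from (ii) with $b=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Let $h=\lceil\log_2N\rceil$, so that $h+1\le\ell$. Draw $s\in\{0,\dots,2^h-1\}$ and $j\in\{1,\dots,N\}$ uniformly and independently. A \emph{block} of level $e\in\{0,\dots,h\}$ is a set of $2^e$ consecutive integers whose largest element is congruent to $s$ modulo $2^e$. Any two blocks are nested or disjoint.

If $j>i$, set $\psi(i)=\zeros$. Otherwise let $B$ be the largest block with $j\in B\subseteq\{1,\dots,i\}$, and set $\psi(i)=N\mathbf 1_B/|B|$. For fixed $s$, the maximal blocks contained in $\{1,\dots,i\}$ partition it, and there are at most two of each level. Each maximal block $B$ is selected with probability $|B|/N$. It therefore contributes $\mathbf 1_B$ to the mean and $N$ to the second moment.

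If $\psi$ is not constant on $\{i,\dots,i+m\}$, then some block containing $j$ ends at one of $i+1,\dots,i+m$. For a given endpoint and level $e$, this has probability at most $2^{-e}\cdot2^e/N$. A union bound gives $m(h+1)/N$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:upper}}\label{app:upper}

We use three standard facts. First, if a continuous monotone operator has a zero $\vx_*$, then after adding $\mu(\cdot-\vu)$ with $\mu>0$ its zero lies within $\norm{\vx_*-\vu}$ of $\vu$. Second, adding a constant vector $\mathbf e$ to a $1$-strongly monotone operator moves the solution of its variational inequality by at most $\norm{\mathbf e}$. Third, an estimate with mean squared error $\tau^2$ can be boosted to error $\co(\tau)$ with failure probability $\pi$. To do so, draw $\co(\log(1/\pi))$ independent copies and return the one with the smallest median distance to the others.

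\begin{lemma}\label{lem:alg}
Let $H$ be $1$-strongly monotone and $\Lambda$-Lipschitz, with zero $\vx_H$ of norm at most $9/8$. If all calls to $\Ball$ succeed, then Algorithm~\ref{alg} makes $\co(P\log^2P)$ calls and returns a point within $1/4$ of $\vx_H$. The first center is $\zeros$, and consecutive centers are within $4/P$ of each other.
\end{lemma}

\begin{proof}
The operator $G$ is also $1$-strongly monotone and $\Lambda$-Lipschitz. Let $\vx_G$ be its zero and let $\vx'=\vx_G+r\xi$. Then
\[
0=\innp{G(\vx_G),\vx_G-\vx_H}=\ee\innp{H(\vx'),\vx'-\vx_H}-\ee\innp{H(\vx')-H(\vx_G),r\xi}
\ge\norm{\vx_G-\vx_H}^2-\Lambda r^2d .
\]
So $\norm{\vx_G-\vx_H}\le1/16$. The zero $\vx_\theta$ of $G_\theta$ thus has norm at most $5/4$.

Write $\vx=\res_\theta(\vy)$ and $\vg=\vg(\vy)=\vy-\vx=G_\theta(\vx)/(P\theta)$. Both are nonexpansive functions of $\vy$. We maintain the invariant
\begin{equation}\label{eq:inv}
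\norm{\tx-\vx}=\norm{\tg-\vg}\le\zeta,\qquad\norm{\vg}\le2/P .
\end{equation}
It holds initially, since $\norm{\res_\theta(\zeros)}\le\norm{G(\zeros)}/(P\theta)\le\zeta$. In the definition of $\Ball$, the point $\bar\vx$ equals $\res_\theta(\vy)$ if the latter lies in $\mathcal B$, and lies on the boundary of $\mathcal B$ otherwise.

\emph{The search for $\alpha$.} We have $\res_\theta(\vy-\alpha\tg)-\vm_\alpha=\tg-\vg(\vy-\alpha\tg)$. So $\norm{\tx_\alpha-\vm_\alpha}$ is within $\zeta$ of
\[
\phi(\alpha)=\min\{r,\norm{\vg(\vy-\alpha\tg)-\tg}\}.
\]
The function $\phi$ is $\frac3P$-Lipschitz, and $\phi(0)\le\zeta$. Bisection keeps endpoints with $\phi(\alpha_-)\le r/4+\zeta$ and $\phi(\alpha_+)\ge3r/4-\zeta$, so it stops after $\co(\log P)$ trials. An accepted step has $\phi(\alpha)<r$, which preserves the first part of \eqref{eq:inv}.

\emph{Progress.} Let $\Delta\vx$ and $\Delta\vg$ be the changes of $\vx$ and $\vg$ in an accepted step. Then $\Delta\vx+\Delta\vg=-\alpha\tg$, and strong monotonicity gives $\innp{\Delta\vg,\Delta\vx}\ge\norm{\Delta\vx}^2/P$. As $0<\alpha\le1$, it follows that $\innp{\Delta\vg,\tg}\le-\norm{\Delta\vg}^2-\norm{\Delta\vx}^2/P$. Using $\norm{\tg-\vg}\le\zeta$ and Young's inequality, we get
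\[
\norm{\vg}^2-\norm{\vg+\Delta\vg}^2\ge\frac12\norm{\Delta\vg}^2+\frac2P\norm{\Delta\vx}^2-2\zeta^2 .
\]
If $\alpha<1$, then $\norm{\Delta\vg}\ge r/4-2\zeta\ge r/5$. If $\alpha=1$, then, as $P\ge4$, the first two terms on the right sum to at least $\norm{\tg}^2/P\ge r^2/100$. In both cases $\norm{\vg}^2$ drops by at least $r^2/200$. So \eqref{eq:inv} persists, and the inner loop ends within $800P$ steps. When it ends, $\norm{\vg}\le1/(9P)$ and $\norm{\vx-\vx_\theta}\le P\norm{\vg}\le1/9$.

\emph{Halving $\theta$.} We have $G_{\theta/2}(\vx)/(P\theta/2)=2\vg-\vx/P$. Thus $\res_{\theta/2}$ maps $2\vy-(1+\frac1P)\vx$ to $\vx$, and the new value of $\vy$ is within $2\zeta$ of this point. The new resolvent is then within $3\zeta<r$ of the center $\tx$, so $\Ball$ approximates it to within $\zeta$. The new $\vg$ has norm at most $(\frac29+\frac54+\frac19)/P+2\zeta\le2/P$. This restores \eqref{eq:inv}.

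There are $\co(\log P)$ values of $\theta$. At $\theta=1$, the output is within $\zeta+\frac19+\frac1{16}\le\frac14$ of $\vx_H$. Consecutive centers differ by at most $\norm{\tg}+r\le4/P$.
\end{proof}

\begin{lemma}\label{lem:halve}
Let $H$ be $1$-strongly monotone and $\Lambda$-Lipschitz, with $\Lambda\ge\sqrt d$ and a zero in the unit ball. Let its oracle have variance at most $\varsigma^2$, and let $\pi\in(0,\frac12)$. With probability at least $1-\pi$, one can find a point within $1/2$ of the zero in $\tO(P)$ rounds. The number of queries is $\tO((P^2\varsigma^2+P\Lambda^2)/\pi)$ under Assumption~\ref{as:var}. It is $\tO((\varsigma^2+P\Lambda^2)/\pi)$ under Assumptions~\ref{as:var}--\ref{as:lip}, with $\Lambda$ in place of $L$.
\end{lemma}

\begin{proof}
We run Algorithm~\ref{alg} and abort if the bounds of Lemma~\ref{lem:alg} on the number of calls or on the distance between centers are exceeded. We first implement $\Ball(\theta,\vy,\vm)$ given an estimate $\mathbf h$ of $H(\vm)$ with error at most $P\zeta/2$.

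For $\vx\in\mathcal B$, put $\mathbf b=(\vx-\vm)/r$ and $W_{\vx}(\xi)=\exp(\innp{\mathbf b,\xi}-\norm{\mathbf b}^2/2)$. A Gaussian change of measure gives
\[
G(\vx)=H(\vm)+\ee\big[W_{\vx}(\xi)\,\big(H(\vm+r\xi)-H(\vm)\big)\big].
\]
Let $Z$ be the difference of the oracle answers at $\vm+r\xi$ and at $\vm$. Its second moment given $\xi$ is at most $\Lambda^2r^2\norm{\xi}^2+v$. Here $v=2\varsigma^2$ with independent seeds, and $v=0$ with a shared seed under Assumption~\ref{as:lip}. Since $\ee[W_{\vx}^2\chi(\xi)]=e^{\norm{\mathbf b}^2}\ee\,\chi(\xi+2\mathbf b)$ for every $\chi\ge0$, we get
\[
\ee\norm{W_{\vx}Z}^2\le e\big(\Lambda^2r^2(d+4)+v\big).
\]
The queries do not depend on $\vx$, so all copies of $(\xi,Z)$ can be drawn in one round.

Let $A$ be the operator in the definition of $\Ball$, with the first term $H(\vm)$ of the formula for $G$ replaced by $\mathbf h$. It is $1$-strongly monotone and $(2+\Lambda/P)$-Lipschitz, and its solution $\vx_A$ on $\mathcal B$ is within $\zeta/2$ of $\bar\vx$. Run projected stochastic approximation on $A$ with step $1/(i+1)$ at iteration $i\ge1$, using one stored copy of $(\xi,Z)$ per iteration. The point $\vx_A$ is fixed by the exact projected step. So the mean squared distances $\Delta_i$ to $\vx_A$ satisfy
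\[
\Delta_{i+1}\le\Big(1-\frac2{i+1}\Big)\Delta_i+\frac{M^2}{(i+1)^2},\qquad
M^2=4r^2\Big(2+\frac\Lambda P\Big)^2+\frac{e(\Lambda^2r^2(d+4)+v)}{P^2}.
\]
By induction, $\Delta_i\le M^2/i$. After boosting, accuracy $\zeta/2$ costs $\tO(M^2/\zeta^2)=\tO(\Lambda^2+Pv)$ queries per call, where we used $P^2\ge d$.

It remains to supply $\mathbf h$, which we do in the same round with independent samples. Under Assumption~\ref{as:var}, a boosted sample mean at $\vm$ costs $\tO(1+\varsigma^2/(P\zeta)^2)=\tO(1+P\varsigma^2)$ queries per call. This proves the first bound.

Under Assumptions~\ref{as:var}--\ref{as:lip}, first average $\co(1+\varsigma^2/\pi)$ samples at $\zeros$. With probability at least $1-\pi/3$, the error $\mathbf e$ has norm at most $1/8$. We run the algorithm on $H+\mathbf e$, whose zero is within $1/8$ of that of $H$ and whose value at $\zeros$ is known \emph{exactly}. We track this operator with the recursive estimator of \citet{nguyen2017}: at each new center, add to $\mathbf h$ the average of $b$ shared-seed differences between the new and the previous center.

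The errors of $\mathbf h$ form a martingale with $\tO(P)$ increments, each of variance at most $16\Lambda^2/(P^2b)$. By Doob's inequality, the probability that one of these errors exceeds $P\zeta/2=P^{-1/2}/200$ is $\tO(\Lambda^2/b)$. So $b=\tO(\Lambda^2/\pi)$ suffices. The output is within $\frac14+\frac18$ of the zero of $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use recursive regularization \citep{allenzhu2018,chen2024}. Let $S$ be the least positive integer with $2^S\ge(5+2S)\kappa$. Put $\mu_s=2^{s-S}L$ and $D_s=2^{-s}D$, so that $\mu_sD_s=\mu_0D=\tOm(\epsilon)$. Start from $\vu_0=\zeros$ and $H_0=F+\mu_0\mathrm{Id}$.

Inductively, $H_s$ is $\mu_s$-strongly monotone and $(L+\mu_s)$-Lipschitz, and its zero is within $D_s$ of $\vu_s$. Apply Lemma~\ref{lem:halve} to $\vx\mapsto H_s(\vu_s+D_s\vx)/(\mu_sD_s)$, with
\[
\Lambda=1+2^S=\tO(\kappa),\qquad \varsigma=\frac{\sigma}{\mu_0D}=\tO\Big(\frac\sigma\epsilon\Big),\qquad \pi=\frac1{10S}.
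\]
This gives $\vu_{s+1}$ within $D_{s+1}$ of the zero of $H_s$. The operator $H_{s+1}=H_s+\mu_s(\cdot-\vu_{s+1})$ continues the induction. Since $P=\tO(R_0)$, the $S$ stages have the stated cost.

We have $\norm{\vu_{s+1}-\vu_s}\le\frac32D_s$, so $\norm{\vu_S-\vu_s}\le3D_s$. Also $\norm{H_S(\vu_S)}\le2LD_S=2\mu_0D$. Therefore
\[
\norm{F(\vu_S)}\le\norm{H_S(\vu_S)}+\mu_0\norm{\vu_S}+\sum_{s<S}\mu_s\norm{\vu_S-\vu_{s+1}}\le(5+2S)\mu_0D\le\epsilon .\qedhere
\]
\end{proof}

\section{Omitted proofs from Section~\ref{sec:convex}}\label{app:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\emph{The function.} Let $\Gamma=2+18\delta N$, let $U$ be uniform on $[0,1]$, and define
\[
h_K(\vx)=\max_{1\le j\le\min\{K+1,N\}}\Big(-\innp{\vv_j,\vx}-\frac jN\Big),\qquad
\bar f(\vx)=\ee_U\max\{h_N(\vx),\ \Gamma\rho_N(\vx)-2-U\}.
\]
The function $\bar f$ is convex, and $\bar f(\vc_N)<-1$. Since $\bar f\ge\Gamma\rho_N-3$, a minimizer exists and has $\rho_N\le1$, hence norm at most $2\sqrt N$. Each $h_K$ is $1$-Lipschitz and negative on $\mathcal S_K$, so $h_K\le\rho_K$.

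Let $\vx$ be $k$-blind with $k<N$, and let $K\ge k$. Lemma~\ref{lem:blind}(iii) gives $\rho_K\in[(1-\ell\delta^2)\rho_k,\rho_k]$. We distinguish two cases.
\begin{itemize}
\item \emph{Far case:} $(\Gamma-1)\rho_k>6$. Then $(\Gamma-1)\rho_K>3$, so $\Gamma\rho_K-2-U>\rho_K\ge h_K$. In particular, $\bar f(\vx)>0$.
\item \emph{Near case:} $(\Gamma-1)\rho_k\le6$. Then $|\innp{\vv_j,\vx}|\le\delta\rho_k\le1/(3N)$ for all $j>k$. The maximum in $h_K$ is attained only at indices $j\le k+1$, so its value and its smallest maximizer do not depend on $K$. Moreover, $\bar f(\vx)\ge-(k+\frac43)/N$.
\end{itemize}
If $k\le N/2$, then in both cases $\bar f(\vx)\ge-2/3$, because $N\ge8$. So $\bar f(\vx)-\min\bar f>1/3$.

\emph{The oracle.} Draw $U$, a second uniform variable $U'\in[0,1)$, a level $t$ with density $q$, and the map $\psi$, all independently. We define a vector $\vg_K$. If $h_K\ge\Gamma\rho_K-2-U$, let $\vg_K=-\vv_j$, where $j$ is the smallest maximizer in $h_K$. Otherwise, if $\rho_K=0$, let $\vg_K=\zeros$.

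In the remaining case, let $\hat\rho=2^{-i}$, where $i$ is the least integer with $2^i(1+U')\ge1/\rho_K$. This rounds $1/\rho_K$ to an adjacent power of two, with $\ee[1/\hat\rho]=1/\rho_K$ and $\rho_K/2\le\hat\rho\le2\rho_K$. Put $\tau=\hat\rho/\sqrt N$ and
\begin{equation}\label{eq:phat}
\hat\vp=\int_{\min\{\tau,1\}}^1\vc_{i_K(s)}\,ds+\mathbf 1\{\tau t\le1\}\,\frac{\tau}{q(t)}\,V\psi(i_K(\tau t)),\qquad
\vg_K=\Gamma\,\frac{\vx-\hat\vp}{\hat\rho}.
\end{equation}
Given $\hat\rho$, the vector $\hat\vp$ has mean $\vp_K$ and variance at most $2N\ell^2\tau^2=2\ell^2\hat\rho^2$, by Lemmas~\ref{lem:level} and~\ref{lem:psi} and Eq.~\eqref{eq:q}. So in this case $\vg_K$ has mean $\Gamma(\vx-\vp_K)/\rho_K=\Gamma\nabla\rho_K(\vx)$. It follows that $\ee\,\vg_N\in\partial\bar f(\vx)$ and $\ee\norm{\vg_N}^2\le\Gamma^2(4+2\ell^2)\le3\Gamma^2\ell^2$. Also, $\vg_K$ depends on $V$ only through $\vv_1,\dots,\vv_{K+1}$.

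\emph{The leak.} Fix $\vx$ and $k<N$, and take $a,w$ from Lemma~\ref{lem:blind}. We list three critical events, each determined by $\vx,\vv_1,\dots,\vv_{k+1}$ and the seed. If $\vx$ is $k$-blind and none of them occurs, then $\vg_K$ is the same for all $K\ge k$.
\begin{enumerate}
\item In the near case, $U$ lies within $\ell\delta^2\Gamma\rho_k$ of $\Gamma\rho_k-2-h_k$. As $\Gamma\rho_k\le12$, this has probability at most $24\ell\delta^2$. Outside this event, and always in the far case, the comparison of $h_K$ with $\Gamma\rho_K-2-U$ does not depend on $K$. If $\rho_k=0$, nothing more is needed, so assume $\rho_k>0$.
\item Some number $2^i(1+U')$ lies in the interval $[1/\rho_k,\ 1/((1-\ell\delta^2)\rho_k)]$. The density of $\ln(1+U')$ is at most $2$, so this has probability at most $4\ell\delta^2$. Outside this event, $\hat\rho$ and $\tau$ equal their values at $K=k$. These satisfy $\tau\ge r_k(\vx)/(2\sqrt N)\ge a$, by \eqref{eq:small}. Since $w=0$ on $[a,\infty)$, the integral in \eqref{eq:phat} does not depend on $K$.
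\item With $\tau$ taken at $K=k$, the map $\psi$ is not constant on $\{i_k(\tau t),\dots,i_k(\tau t)+w(\tau t)\}$. Given $\tau$, and using $w\le N$, the probability of this event is at most
\[
\frac\ell N\int_0^1\Big(2t+\frac2d\Big)w(\tau t)\,dt\le\frac{\ell^2a^2}{N\tau^2}+\frac{2\ell}d\le4\ell^2\delta^2+\frac{2\ell}d .
\]
\end{enumerate}
The total probability of the critical events is $\co(\ell^3/d)$.

\emph{Scaling.} Put
\[
p=108N\Gamma^2\ell^2\epsilon^2=\co\big(\ell^3\epsilon^2(R+R^3/d)\big).
\]
By hypothesis, $p\le1$ when $c$ is small. Using an independent coin, let $\hF_K=\vg_K/p$ with probability $p$, and $\hF_K=\zeros$ otherwise. Let $J_k=N$ if the coin succeeds and a critical event occurs, and $J_k=0$ otherwise; set $J_N=0$. Condition (ii) of Lemma~\ref{lem:hide} holds. The bound on $n$ gives $n\,\ee_zJ_k=\co(nNp\ell^3/d)=\co(cN)$, which is condition (i) when $c$ is small.

Finally, take $f(\vu)=3\epsilon\bar f(2\sqrt N\vu)$, with oracle $6\epsilon\sqrt N\,\hF_N(2\sqrt N\vu,z)$. Its minimizer lies in the unit ball, and the second moment of the oracle is at most $36\epsilon^2N\cdot3\Gamma^2\ell^2/p=1$. By Lemma~\ref{lem:hide}, the output has $f(\vu)-\min f>\epsilon$ with probability at least $0.9$. By averaging, the same holds for some fixed $V$.
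\end{proof}

\end{document}
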